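\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[remark]{Example}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\eps{\varepsilon}
\def\sT{{\sf T}}
\def\bX{{\boldsymbol X}}
\def\bH{{\boldsymbol H}}
\def\bZ{{\boldsymbol Z}}
\def\bU{{\boldsymbol U}}
\def\bA{{\boldsymbol A}}
\def\bx{{\boldsymbol x}}
\def\bh{{\boldsymbol h}}
\def\one{{\boldsymbol 1}}
\def\hbH{\widehat{\boldsymbol H}}
\def\tbH{\widetilde{\boldsymbol H}}
\def\cX{{\mathcal X}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cZ{{\mathcal Z}}
\def\cN{{\mathcal N}}
\def\CH{\check{H}}
\def\dH{d_{\rm H}}
\def\dM{d_{\rm M}}
\def\SO{{\rm SO}}
\def\Gr{{\rm Gr}}
\DeclareMathOperator{\conv}{conv}
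\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Rep}{Rep}

\title{The Price of Stability in Non-negative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-negative matrix factorization (NMF) describes points of $\R^d$ as mixtures of $r$ archetypes.
If the data are sufficiently scattered, the archetypes are identifiable and can be estimated robustly.
For other data, it is common to add a regularizer in the hope of singling out one stable answer.

We prove that for $r\ge3$ no regularizer, and no other deterministic rule, can always do so, and we
determine the cost of three ways around this obstruction. First, the least number of archetypes with which a method
can fit the data, be exact on separable data, and be continuous jumps from $r$ to $d+r-1$ at the
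sufficiently scattered threshold (for even $d$, up to one unit). Second, with $m<d$ archetypes, the best worst-case
probability that two slightly noisy replicates of a data set give nearly the same answer is of order
$(m-r+1)/(r(d-r))$. Third, if a random seed is shared between runs, then $r$ archetypes suffice: a randomized form of
archetypal reconstruction is Lipschitz in expectation on all data, and is exact under the
uniqueness condition of Javadi and Montanari.
\end{abstract}

\section{Introduction}

In many applications, observations $\bx_1,\dots,\bx_n\in\R^d$ are modeled as mixtures of a few unknown
`archetypes' $\bh_1,\dots,\bh_r$:
\begin{align}
\bx_i\approx\sum_{\ell=1}^r w_{i,\ell}\,\bh_\ell\,,\qquad w_{i,\ell}\ge0,\quad \sum_{\ell=1}^r w_{i,\ell}=1\,.
\label{eq:model}
\end{align}
The archetypes are then interpreted as chemical species, materials or topics. Such an interpretation is only credible if
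a second, almost identical measurement leads to almost identical archetypes.

Equation~\eqref{eq:model} alone gives no such assurance, since every simplex around the data is a solution.
One response is to restrict the data. If each archetype is itself a data point (`separability'), the archetypes are
identifiable \cite{DS03} and can be computed robustly \cite{AGKM12}. More generally, if the data are `sufficiently
scattered,' the enclosing simplex of least volume is the true one \cite{FMHS15,LML15}. Barbarino, Gillis and Saha
\cite{BGS25} proved that it is also robust to noise.

These conditions cannot be taken for granted, and a second response is to \emph{define} the archetypes through a
regularizer, such as sparsity \cite{Hoy04}, volume \cite{MQ07}, or closeness to the data \cite{CB94}.
Javadi and Montanari \cite{JM17} developed this point of view. They select the enclosing simplex whose vertices are
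closest to the convex hull of the data, and bound its sensitivity to noise in terms of $1/\alpha$, where $\alpha$ quantifies
the uniqueness of the minimizer. They also display a family of hexagons along which $\alpha$ vanishes at one point.
There, the selected triangle flips.

Is this a defect of one regularizer, which a better one would avoid? One could break ties using the coordinates
or the order of the data. One could also allow a few more archetypes, so that one solution can morph into the other.
This paper answers the question for all methods at once. Our contributions are as follows.

\vspace{0.1cm}
\noindent{\bf The number of archetypes needed for stability.} Above the sufficiently scattered threshold, $r$ archetypes
suffice for continuity. Immediately below it, $d+r-1$ are necessary and sufficient if $d$ is odd, and the answer is $d+r-2$
or $d+r-1$ if $d$ is even (Theorem~\ref{thm:main}). A stable method thus achieves no dimension reduction at all.
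In the dimensions of the spectroscopy example of \cite{JM17}, $r=4$ and $d=87$, it needs exactly $90$ archetypes.

\vspace{0.1cm}
\noindent{\bf Optimal reproducibility.} With $m<d$ archetypes, every method has a data set on which two noisy replicates
agree with probability $O((m-r+1)/(r(d-r)))$, however small the noise is. A deterministic method matches this bound up to an
absolute constant (Theorem~\ref{thm:rep}).

\vspace{0.1cm}
\noindent{\bf Robustness without uniqueness.} The obstruction disappears if the method draws a random seed once and reuses it.
We give a seeded version of archetypal reconstruction, with $r$ archetypes, whose expected change is linear in the
perturbation for every data set (Theorem~\ref{thm:seed}).

\section{An axiomatic approach}

Throughout, $r\ge3$, $k\equiv r-1$ and $d\ge\max(3,k)$. For a matrix $\bX$, we write $\conv(\bX)$, $\aff(\bX)$ and
$\diam(\bX)$ for the convex hull, affine hull and diameter of its rows. We denote the Hausdorff distance by $\dH$;
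for matrices, it is applied to the convex hulls. The set of noiseless data sets is
\begin{align}
\cX\equiv\big\{\bX\in\R^{n\times d}:\ \dim\aff(\bX)=k\big\}\,.
\end{align}
A data set $\bX\in\cX$ is \emph{separable} if $\conv(\bX)$ is a simplex. Its \emph{internal radius} $\mu(\bX)$ is the
largest radius of a $k$-dimensional ball in $\conv(\bX)$.

If $\bH_0\in\R^{r\times d}$ has affinely independent rows, let $\mathcal E_s(\bH_0)$ be the largest ellipsoid inscribed in
$\conv(\bH_0)$, dilated about its center by the factor $s>0$. We let $\cX_s$ be the set of $\bX\in\cX$ such that, for some $\bH_0$,
\begin{align}
\conv(\bH_0)\cap\mathcal E_s(\bH_0)\subseteq\conv(\bX)\subseteq\conv(\bH_0)\,.\label{eq:scatter}
\end{align}
Separable data belong to every $\cX_s$. Condition~\eqref{eq:scatter} with $s>1$ is the sufficiently scattered
condition, in the form used in \cite{LML15,BGS25}.

A \emph{method with $m$ archetypes} is any map $\hbH:\R^{n\times d}\to\R^{m\times d}$.

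\begin{example}[Archetypal reconstruction]
Let $\cD(\bH;\bX)\equiv\sum_\ell\dist(\bh_\ell,\conv(\bX))^2$. The method of \cite{JM17} minimizes
$\cD(\bX;\bH)+\lambda\cD(\bH;\bX)$ or, for noiseless data, $\cD(\bH;\bX)$ subject to $\conv(\bX)\subseteq\conv(\bH)$.
Replacing the last objective by the volume gives minimum-volume NMF.
\end{example}

\begin{definition}[Well-posedness]
A method is \emph{well posed} on $\cC\subseteq\cX$ if:
\begin{itemize}
\item[(A1)] (Fit.) $\conv(\bX)\subseteq\conv(\hbH(\bX))$ for all $\bX\in\cC$.
\item[(A2)] (Exactness.) $\conv(\hbH(\bX))=\conv(\bX)$ for all separable $\bX\in\cC$.
\item[(A3)] (Continuity.) The map $\bX\mapsto\conv(\hbH(\bX))$ is continuous on $\cC$ with respect to $\dH$.
\end{itemize}
We denote by $m_*(s)$ the least $m$ for which a well posed method on $\cX_s$ exists.
\end{definition}

Axiom (A3) is deliberately weak. It asks for no rate and concerns only the convex hull, so archetypes may be relabeled,
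may merge, and may jump freely inside the hull. We assume no invariance and no bound on running time. As in \cite{JM17},
archetypes may have negative entries. Our lower bounds use bounded families of data sets and simplices, which can be translated into the positive
orthant, so they also cover methods that impose non-negativity.

The mechanism is visible for triangles in the plane. Put a fixed cloud of points in the incircle of an equilateral triangle,
and add the three vertices, multiplied by $t\in[0,1]$. Now give the triangle a full turn. For $t=1$ the data are separable, so the
output makes a full turn. For $t=0$ the data do not move, so the output makes none. But the number of turns made by a loop of
non-degenerate triangles cannot change continuously. This argument breaks down as soon as a fourth archetype is allowed.
The next section shows what replaces it.

\section{Instability}

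For $s\in(0,1)$, let $n_0-r$ be the least number of points in the unit ball of $\R^d$ whose convex hull contains the
concentric ball of radius $s$. In particular, $n_0=d+r+1$ if $s\le1/d$.

\begin{theorem}\label{thm:main}
If $s>1$ and $n\ge r$, then $m_*(s)=r$. If $s<1$ and $n\ge n_0$, then
\begin{align}
m_*(s)=d+r-1\quad\text{for $d$ odd},\qquad m_*(s)\in\{d+r-2,\,d+r-1\}\quad\text{for $d$ even}.
\end{align}
With $d+r-1$ archetypes there is a method that is well posed on all of $\cX$. The lower bound remains valid if {\rm (A1)} is
weakened to the requirement that the orthogonal projection of $\conv(\hbH(\bX))$ onto $\aff(\bX)$ has dimension $k$.
\end{theorem}

The case $s>1$ is known \cite{LML15,BGS25}, and is included to locate the transition.

\begin{remark}[Every regularizer has ties]
Suppose that $\hbH(\bX)$ minimizes a continuous criterion $\Psi(\bH,\bX)$, whose minimizers stay bounded when $\bX$ ranges over a
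compact set. Limits of minimizers are minimizers, so (A3) holds if the optimal convex hull is always unique. Hence, under the
conditions of the lower bound, any criterion with $m<d+r-2$ that satisfies (A2) and the weak form of (A1) has two optimal hulls for some
$\bX\in\cX_s$. Tie-breaking terms can move the degenerate cases, but cannot remove them.
\end{remark}

We next ask how reliable a method with fewer archetypes can be. Methods are now assumed to be measurable, and may use fresh
randomness at each run. Fix $R\ge1$. We say that $\bH$ is \emph{acceptable} for $\bX_0\in\cX$ if every row of $\bX_0$ is within
$\mu(\bX_0)/2$ of $\conv(\bH)$, and every row of $\bH$ is within $R\diam(\bX_0)$ of $\conv(\bX_0)$. Let
$\bH=\hbH(\bX_0+\sigma\bZ)$ and $\bH'=\hbH(\bX_0+\sigma\bZ')$, where $\bZ,\bZ'$ have independent standard Gaussian entries.
The \emph{reproducibility} at resolution $\eps$ is
\begin{align}
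\Rep_\eps(\bX_0)\equiv\mathbb P\big\{\bH,\bH'\text{ are acceptable and }\dH(\bH,\bH')\le\eps\diam(\bX_0)\big\}\,.
\end{align}

\begin{theorem}\label{thm:rep}
Let $r\le m\le d-1$, $s<1$, $n\ge n_0$, and
\begin{align}
\theta_*\equiv\frac{m-r+1}{(r-1)(d-r+1)}\,.
\end{align}
There is a compact set $\cC_*\subset\cX_s$ such that, for every method with $m$ archetypes and every $\sigma>0$:
\begin{itemize}
\item[$(a)$] $\inf_{\cC_*}\Rep_\eps\le9\theta_*$ if $\eps\le\eps_0$, where $\eps_0>0$ depends only on $r,d,m,s,R$.
\item[$(b)$] $\inf_{\cC_*}\Rep_\eps\le5m\big(\sqrt{\eps/s}+(d-r+2)^{-1}\big)$ for every $\eps>0$.
\item[$(c)$] $\inf_{\cC_*}\Rep_\eps\le1/2$ if $m=r$ and $\eps\le s/160$.
\end{itemize}
Conversely, there are $R_0=R_0(r,d,m)$ and a deterministic method satisfying {\rm (A1)}, {\rm (A2)} on $\cX$ such that:
\begin{itemize}
\item[$(d)$] For every $R\ge R_0$, $\eps>0$ and compact $\cC\subset\cX$, we have $\inf_{\cC}\Rep_\eps\ge\theta_*/3$ for all
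sufficiently small $\sigma$.
\end{itemize}
\end{theorem}

By $(a)$ and $(d)$, the unavoidable number of competing solutions is of order $1/\theta_*$, which is of order $r(d-r)$ for $m=r$.
Our proof does not give a value for $\eps_0$. Parts $(b)$ and $(c)$ give explicit resolutions instead. In particular, with $r$
archetypes the two answers can differ by a fraction of the size of the data that does not depend on $r$, $d$, $n$ or $\sigma$.
The two theorems are proved in Appendices~\ref{app:main} and~\ref{app:rep}.

\section{A seeded algorithm}\label{sec:algo}

The data sets that defeat a method depend on the method. We can therefore try to choose the method at random, so that any
given data set is unlikely to lie near a discontinuity. We do this for the following penalized form of archetypal reconstruction,
with $\bH\in\R^{r\times d}$ and $\Lambda>0$:
\begin{align}
f_\bX(\bH)\equiv\cD(\bH;\bX)^{1/2}+\Lambda\max_{i\le n}\dist(\bx_i,\conv(\bH))\,,\qquad u_\bX\equiv f_\bX-\min f_\bX\,.
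\end{align}
Errors are now measured in the stronger matching distance
$\dM(\bH,\bH')\equiv\min_\pi\max_\ell\|\bh_\ell-\bh'_{\pi(\ell)}\|_2$, where $\pi$ ranges over permutations.
For $\gamma\in(0,1]$, define the \emph{ambiguity} of the data by
\begin{align}
g(\bX)\equiv\sup_{\bH,\bH'}\big\{\gamma\,\dM(\bH,\bH')-u_\bX(\bH)-u_\bX(\bH')\big\}\ge0\,.\label{eq:g}
\end{align}
The algorithm randomizes in proportion to $g(\bX)$. Its seed consists of $\vartheta\sim{\rm Unif}[1/2,1]$ and an independent
Poisson process $\{(\bH_j,t_j)\}$ of unit intensity on $\R^{r\times d}\times\R_{\ge0}$.

\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{\sc Seeded archetypal reconstruction}\\
\hline
\multicolumn{2}{l}{{\bf Input:} Data $\bX$; parameters $r,\gamma,\Lambda$; seed $\vartheta$, $\{(\bH_j,t_j)\}$.}\\
1: & If $g(\bX)=0$, return a minimizer of $f_\bX$.\\
2: & Otherwise, among the $\bH_j$ with $u_\bX(\bH_j)\le\vartheta g(\bX)$, return the one with least $t_j$.\\
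\hline
\end{tabular}
\end{center}

Following \cite{JM17}, a pair with $\conv(\bX_0)\subseteq\conv(\bH_0)$ is \emph{$\alpha$-unique}, $\alpha\in(0,1]$, if every
$\bH\in\R^{r\times d}$ with $\conv(\bX_0)\subseteq\conv(\bH)$ satisfies
\begin{align}
\cD(\bH;\bX_0)^{1/2}\ge\cD(\bH_0;\bX_0)^{1/2}+\alpha\big\{\cD(\bH;\bH_0)^{1/2}+\cD(\bH_0;\bH)^{1/2}\big\}\,.\label{eq:unique}
\end{align}

\begin{theorem}\label{thm:seed}
Let $L=\sqrt r+\Lambda$. The seeded estimator has the following properties.
\begin{itemize}
\item[$(a)$] For all $\bX,\bX'\in\R^{n\times d}$, if both runs use the same seed, then
\begin{align}
\mathbb E\,\dM\big(\hbH(\bX),\hbH(\bX')\big)\le\frac{78\,rdL}{\gamma}\log\Big(\frac{12rL}{\gamma}\Big)\,\dH(\bX,\bX')\,.
\end{align}
\item[$(b)$] For all $\bX$, almost surely, $f_\bX(\hbH(\bX))\le(1+2\gamma)\min f_\bX+\gamma\diam(\bX)$.
\item[$(c)$] Suppose $(\bX_0,\bH_0)$ is $\alpha$-unique, $\bX_0\in\cX$ has internal radius $\mu$, and $\diam(\bH_0)\le1$.
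If $\gamma\le\alpha\mu/3$ and $\Lambda\ge20r/\mu$, then $\hbH(\bX_0)=\bH_0$ up to the order of the rows, for every seed.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:seed}. Under uniqueness, $(a)$ and $(c)$ give an expected error linear in the noise,
without using or restricting the noise level. Without uniqueness, $(a)$ still guarantees that the answer is stable.

\section{Discussion}

Robustness guarantees for NMF, such as those of \cite{AGKM12,JM17,BGS25}, assume some form of identifiability. Theorems~\ref{thm:main}
and~\ref{thm:rep} show that a guarantee covering all data is out of reach for any deterministic method that reduces the dimension.
Theorem~\ref{thm:seed} shows that it is available in expectation over a shared seed. Our lower bounds are worst-case statements,
and do not assert that a given method is unstable on typical data.

Examples with several non-negative factorizations are classical, see \cite{Gil17}. They show that a ground truth cannot always be recovered,
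but leave open whether one of the factorizations can be selected stably. It is also classical that a subspace has no basis depending
continuously on it. This does not settle our question either, since the output here is an unlabeled polytope with a varying number of vertices.
For instance, a line has no continuous choice of unit vector, while NMF with $r=2$ is well posed. We are not aware of earlier results on
$m_*(s)$ or on the optimal reproducibility of NMF.

Several of our ideas come from other settings. Topological lower bounds on discontinuities of algorithms go back to Smale \cite{Sma87}, see also
Farber \cite{Far04}. Dym, Lawrence and Siegel \cite{DLS24} rule out continuous canonical forms for point clouds. Chase, Moran and
Yehudayoff \cite{CMY23} use topology to bound the probability that two runs of a learning algorithm agree. The proof of
Theorem~\ref{thm:rep}$(a)$ adapts the cup-length argument, which Dranishnikov and Jauhari \cite{DJ24} used with rational coefficients for finitely
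supported measures. The proof of $(b)$ follows an argument of Gromov for round planar sections of convex bodies, reported in \cite{Mil88}.
Shared seeds are used for reproducibility in \cite{ILPS22} and for Lipschitz continuity in \cite{KY23}. The random threshold and random order in
Section~\ref{sec:algo} come from \cite{CKR05}, and adapting their scale to the input is in the spirit of Lee and Naor \cite{LN05}.

Three questions remain. $(1)$ Which of the two values does $m_*(s)$ take for even $d$? $(2)$ Does Theorem~\ref{thm:rep}$(a)$ hold
with $1/\eps_0$ polynomial in the dimensions? $(3)$ The seeded estimator requires global non-convex optimization, and we make no claim about its running time.
When can comparable guarantees be achieved efficiently?

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Notations and definitions}

All spaces are metrizable, and $\CH^*$ is \v Cech cohomology with rational coefficients. We write $S_m$ for the symmetric group,
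$V_k(\R^N)$ for the set of $N\times k$ matrices with orthonormal columns, and $\Gr_k(\R^N)$ for the Grassmannian.
Sets of polytopes carry the metric $\dH$. Besides basic properties of characteristic classes \cite{MS74}, we use the following facts.

\begin{itemize}
\item[(F1)] A proper continuous surjection with contractible fibers induces an isomorphism on $\CH^*$
(Vietoris--Begle theorem, \cite[Section 6.9]{Spa66}).
\item[(F2)] If a finite group $\Gamma$ acts on $Z$, pullback identifies $\CH^*(Z/\Gamma)$ with the invariants $\CH^*(Z)^\Gamma$
\cite[Section III.7]{Bre72}.
\item[(F3)] A class that vanishes on a subset vanishes on an open neighborhood of it \cite{Spa78}. If $c$ vanishes on each of $K$ open sets,
then $c^K$ vanishes on their union.
\item[(F4)] \cite{Bor53,MT91} The ring $\CH^*(\SO(N))$ is an exterior algebra on classes $x_{4i-1}$ of degree $4i-1$, for $0<2i<N$, and,
if $N$ is even, one more class $e$ of degree $N-1$. Conjugation by a reflection fixes the $x_{4i-1}$ and negates $e$. Restriction to
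$\SO(D)\subseteq\SO(N)$ preserves $x_{4i-1}$ if $2i<D$. If $N-k$ is odd, the map $\SO(N)\to V_k(\R^N)$ given by the first $k$ columns identifies
$\CH^*(V_k(\R^N))$ with the subalgebra generated by the $x_{4i-1}$ with $2i>N-k$, and $e$ if present.
\item[(F5)] \cite{Bor53,MT91} For odd $D$, the Grassmannian of oriented $k$-planes in $\R^D$ has no cohomology in odd degree. The ring
$\CH^*(\Gr_{2a}(\R^{2a+2b}))$ is isomorphic to that of the Grassmannian of $a$-planes in $\C^{a+b}$, with the Pontryagin classes of the
two tautological bundles corresponding to their Chern classes.
\end{itemize}

All lower bounds use the same data sets. Let $s<1$, $n\ge n_0$, and fix $\xi_1,\dots,\xi_{n-r}$ in the unit ball of $\R^d$ whose convex hull
contains the ball of radius $s$. Let $\Delta_0\subset\R^k$ be a regular simplex circumscribed about the unit ball, with vertices $v_1,\dots,v_r$.
For $\bU\in V_k(\R^d)$ and $t\in[0,1]$, let $\bX(\bU,t)$ have rows
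\begin{align}
t\,\bU v_1,\ \dots,\ t\,\bU v_r,\quad \bU\bU^\sT\xi_1,\ \dots,\ \bU\bU^\sT\xi_{n-r}\,.\label{eq:family}
\end{align}
Its convex hull is contained in $\bU\Delta_0$, and contains the ball of radius $s$ in $E={\rm range}(\bU)$. Hence $\bX(\bU,t)\in\cX_s$.
For $t=1$ the hull equals $\bU\Delta_0$. For $t=0$ the matrix depends only on $E$, and we denote it by $\bX_E$.

\subsection{Lemmas}

The first lemma says that, for rational cohomology, we may pretend that archetypes are labeled.

\begin{lemma}\label{lem:label}
Let $P$ be a continuous map from $Z$ to the polytopes in $\R^p$ with at most $m$ vertices, and let
$\widetilde Z=\{(z,\bH)\in Z\times\R^{m\times p}:\conv(\bH)=P(z)\}$. Then $\widetilde Z/S_m\to Z$ satisfies the hypotheses of {\rm (F1)}, and pullback
identifies $\CH^*(Z)$ with $\CH^*(\widetilde Z)^{S_m}$.
\end{lemma}
\begin{proof}
The map is onto. It is proper because $\widetilde Z$ is closed in $Z\times\R^{m\times p}$ and $P$ is bounded on compact sets.
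If $P(z)$ has $v$ vertices, a point of the fiber over $z$ consists of these vertices and an arbitrary multiset of $m-v$ points of $P(z)$.
The fiber is thus a symmetric power of a convex set, and is contractible. Apply (F1) and (F2).
\end{proof}

The second lemma is an analogue of Borsuk's theorem that odd maps between spheres have nonzero degree.

\begin{lemma}\label{lem:borsuk}
Let $k\ge2$, let $d'\ge3$ be odd, and set $D=\max(d',k)$, $m=k+d'-1$. Let $V\subseteq V_k(\R^D)$ be the image of $\SO(D)$, and let $Y$
be the space of $k$-dimensional polytopes in $\R^k$ with at most $m$ vertices. Suppose that $F:V\to Y$ is continuous and equivariant, that is,
$F(\bU g)=g^\sT F(\bU)$ for all $g\in\SO(k)$. Then $F$ is not homotopic to a constant.
\end{lemma}
\begin{proof}
Put $N=m-1$ and $q=2d'-3$. Then $N\ge D$, and $N-k=d'-2$ is odd.

\emph{Step 1: the cohomology of $Y$.} Apply Lemma~\ref{lem:label} to the identity map of $Y$. Then $\widetilde Y$ is the set of $m\times k$ matrices
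whose rows span $\R^k$ affinely. By centering the rows and taking the polar factor, it deformation retracts, compatibly with $S_m$,
onto $V_k(\one^\perp)\cong V_k(\R^N)$. Even permutations act on $\one^\perp$ by rotations, hence trivially on cohomology. The action of an odd
permutation is homotopic to that of $J={\rm diag}(1,\dots,1,-1)$, which lifts to conjugation by $J$ on $\SO(N)$ since $k<N$.
By (F4), $\CH^*(Y)$ is the exterior algebra on the $x_{4i-1}$ with $d'-1\le2i<N$. Therefore $\CH^j(Y)=0$ for $0<j<q$, and
$\CH^q(Y)$ is spanned by a class $x$ that corresponds to $x_q$.

\emph{Step 2: a reference map.} Include $\R^D$ in $\R^N\cong\one^\perp$, and let $F_*$ be the composition
$V\to V_k(\R^N)\subset\widetilde Y\to Y$. This map is equivariant. The pullback of $F_*^*x$ to $\SO(D)$ is the restriction of $x_q$ from $\SO(N)$.
It is nonzero by (F4), because $d'-1<D$. Thus $F_*^*x\ne0$.

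\emph{Step 3: all equivariant maps pull back $x$ in the same way.} Consider the bundle $T=(V\times Y)/\SO(k)$ over $B=V/\SO(k)$, with fiber $Y$.
Equivariant maps are the same as sections of $T$. The structure group is connected, so Step 1 and the Serre spectral sequence give an exact sequence
\begin{align}
\CH^q(T)\longrightarrow\CH^q(Y)\longrightarrow\CH^{q+1}(B)\longrightarrow\CH^{q+1}(T)\,.
\end{align}
(For this sequence and the K\"unneth formula below, (F1) allows us to replace $Y$ by the triangulable space $\widetilde Y/S_m$.)
The last arrow is injective, since $T$ has a section. Hence $x$ extends to a class $\tilde x\in\CH^q(T)$.
By the K\"unneth formula and Step 1, the pullback of $\tilde x$ to $V\times Y$ is $\beta\times1+1\times x$, for some $\beta\in\CH^q(V)$.

The base $B$ is a point if $D=k$, and otherwise an oriented Grassmannian with $D$ odd. Since $q$ is odd, $\CH^q(B)=0$ by (F5). So the section
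associated with $F$ pulls $\tilde x$ back to zero. Pulling back further to $V$ gives $\beta+F^*x=0$.
The same identity holds for $F_*$, and hence $F^*x=F_*^*x\ne0$.
\end{proof}

\begin{lemma}\label{lem:nbhd}
There are a closed neighborhood $\cN$ of the separable data sets in $\cX$, and a continuous map $S$ from $\cN$ to $k$-simplices, such that
$\conv(\bX)\subseteq S(\bX)$, with equality for separable $\bX$, and $\diam S(\bX)\le2\diam(\bX)$.
\end{lemma}
\begin{proof}
For each set of $r$ indices, the data sets in $\cX$ whose hull is spanned by these rows form a closed set. So the separable data sets form a closed subset
of $\cX$, on which the vertex set is a continuous map into the manifold of unordered affinely independent $r$-tuples. Manifolds are absolute
neighborhood retracts, so this map extends to a neighborhood. Project the $r$ points onto $\aff(\bX)$, and dilate them about their centroid by the least
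factor $\ge1$ for which their hull contains $\conv(\bX)$. On a small enough neighborhood the projected simplex is non-degenerate, so the result is continuous,
and the diameter bound holds.
\end{proof}

\subsection{Proof}

\noindent{\bf The case $s>1$.} At least $r$ archetypes are needed for (A1). Suppose \eqref{eq:scatter} holds. Then $\mathcal E_1(\bH_0)$ is the unique largest
ellipsoid in $\conv(\bX)$. It meets the relative boundary of $\conv(\bX)$ exactly at its $r$ points of tangency with the facets of $\conv(\bH_0)$.
So $\bX$ determines $\conv(\bH_0)$, and we return its vertices. This satisfies (A1) and (A2). If $\bX_j\to\bX$ in $\cX_s$, the corresponding simplices
are bounded, because $\conv(\bH_0)\subseteq\mathcal E_k(\bH_0)$. Any limit of them contains $\conv(\bX)$, is therefore non-degenerate, and satisfies
\eqref{eq:scatter}. Uniqueness then gives (A3).

\vspace{0.1cm}
\noindent{\bf Lower bound for $s<1$.} Let $d'$ be the largest odd number not exceeding $d$. Suppose that a method with at most $r+d'-2=k+d'-1$ archetypes
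satisfies (A2), (A3) and the weak form of (A1). With the notation of Lemma~\ref{lem:borsuk}, and $\R^D\subseteq\R^d$, define
\begin{align}
F_t(\bU)=\bU^\sT\conv\big(\hbH(\bX(\bU,t))\big)\subset\R^k\,.
\end{align}
This takes values in $Y$ by the weak form of (A1), and is jointly continuous by (A3). By (A2), $F_1$ is the constant $\Delta_0$.
Since $\bX(\bU g,0)=\bX(\bU,0)$, the map $F_0$ is equivariant. This contradicts Lemma~\ref{lem:borsuk}, so $m_*(s)\ge r+d'-1$.

\vspace{0.1cm}
\noindent{\bf Upper bound.} Let $e_d$ be the last coordinate vector. Fix a simplex $\Sigma\subset e_d^\perp$, with vertices $y_0,\dots,y_{d-1}$,
that contains the unit ball of $e_d^\perp$. Let $\bar\bx$ be the mean of the data and $\rho=2\diam(\bX)$. For a polytope $A\ni0$ and $t\in[0,1]$, set
\begin{align}
Q_t(A)=\conv\Big(\big((1+t)A+\rho t^2y_0\big)\cup\big\{\rho t\big((1+t)y_i-y_0\big):1\le i\le d-1\big\}\Big)\,.
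\end{align}
This has at most $d-1$ more vertices than $A$, and $Q_0(A)=A$. Since $0\in A$, it contains $\rho t^2y_0$, and hence the simplex $\rho t((1+t)\Sigma-y_0)$.
Averaging this simplex and $(1+t)A+\rho t^2y_0$, with weights $t/(1+t)$ and $1/(1+t)$, gives
\begin{align}
Q_t(A)\supseteq A+\rho t^2\Sigma\,.\label{eq:Q}
\end{align}
For $\bX\in\cN$, let $A=S(\bX)-\bar\bx$, which contains $0$ and lies in the ball of radius $\rho$. Let $G_t={\rm diag}(1-t^2,\dots,1-t^2,1)$,
let $I$ be the segment from $-\rho e_d$ to $\rho e_d$, and define
\begin{align}
P_t(\bX)=\bar\bx+\begin{cases}Q_t(G_tA)&\text{if }0\le t\le1,\\ Q_1\big((2-t)G_1A+(t-1)I\big)&\text{if }1\le t\le2.\end{cases}
\end{align}
In the second line, the argument of $Q_1$ is a segment containing $G_1A$. Thus $P_t(\bX)$ has at most $r+d-1$ vertices, and it contains $S(\bX)$ by \eqref{eq:Q}.
The polytope $P_2(\bX)$ does not involve $S$. It is defined and contains $\conv(\bX)$ for every $\bX\in\cX$. Choose a continuous $t:\cX\to[0,2]$
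that equals $0$ on separable data and $2$ outside the interior of $\cN$. Returning the vertices of $P_{t(\bX)}(\bX)$, with repetitions if needed,
is well posed on $\cX$. \qed

\section{Proof of Theorem \ref{thm:rep}}\label{app:rep}

\subsection{Notations and a lemma}

Let $\cC_*=\{\bX_E:E\in\Gr_k(\R^d)\}$, and note that $\diam(\bX_E)\le2$ and $\mu(\bX_E)\ge s$. Set
$a=\lfloor k/2\rfloor\ge1$, $b=\lfloor(d-k)/2\rfloor\ge1$ and $\eta=2\eps$. We identify outputs with their convex hulls.
Let $\kappa_E$ be the law of the output on $\bX_E+\sigma\bZ$. Since $\sigma>0$, it is continuous in $E$ in total variation, for any method.

For a polytope $P$, let $w_E(P)$ be its least width along a unit vector of $E$. If $P$ is acceptable for $\bX_E$, then $w_E(P)\ge s$ and $P$
lies in the ball of radius $2R+1$. Let $\Omega$ be the compact space of polytopes with at most $m$ vertices in the ball of radius $2R+2$.
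Choose a continuous $\chi(E,P)\in[0,1]$ that equals $1$ under the two conditions just stated, and vanishes unless $P\in\Omega$ and $w_E(P)\ge s/2$.
Then $\nu_E=\chi(E,\cdot)\kappa_E$ is a measure on $\Omega$ of mass at most one, continuous in $E$. Conditioning on the first replicate gives
\begin{align}
\Rep_\eps(\bX_E)\le\sup_{P\text{ acceptable}}\nu_E\big\{P':\dH(P,P')\le\eta\big\}\,.\label{eq:ball}
\end{align}

\begin{lemma}\label{lem:match}
Let $\Delta$ be a $k$-simplex of width at least $w$ in its affine hull, with barycentric coordinates $y=(y_1,\dots,y_r)$. Let $v'_1,\dots,v'_r\in\aff(\Delta)$
have convex hull within Hausdorff distance $\delta<w/4$ of $\Delta$. Then, after reordering, $\|y(v'_\ell)-e_\ell\|_1\le6\delta/w$ for all $\ell$.
\end{lemma}
\begin{proof}
A sum of distinct $y_\ell$ takes values in $[0,1]$ on $\Delta$, so it is $(1/w)$-Lipschitz. Hence $\|y(v)-y(v')\|_1\le2\|v-v'\|_2/w$.
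For each $\ell$, one of the points, say $v'$, has $y_\ell(v')\ge1-\delta/w$. Its nearest point $p\in\Delta$ has $y_\ell(p)\ge1-2\delta/w>1/2$,
so different $\ell$ give different points. Finally, $\|y(p)-e_\ell\|_1\le4\delta/w$ and $\|y(v')-y(p)\|_1\le2\delta/w$.
\end{proof}

\subsection{Proof of part $(a)$}

Let $j=\lfloor(m-r)/2\rfloor+1$, $\theta=j/(ab)$ and $K=\lfloor1/\theta\rfloor$. Since $m\le d-1$, we have $j\le b$. Since $a\ge k/3$, $b\ge(d-k)/3$ and
$j\le m-r+1$, we have $\theta\le9\theta_*$.

Let $c\in\CH^{4j}(\Gr_k(\R^d))$ be the component of degree $4j$ of the inverse of the total Pontryagin class of the tautological bundle $E$.
We claim that $c^K\ne0$. Restrict to $\Gr_{2a}(\R^{2a+2b})$, adding a fixed line if $k$ is odd. By (F5), $c$ becomes the special Schubert class $\sigma_j$.
By Pieri's rule \cite{Ful97}, $\sigma_j^K\neq0$ provided that some semistandard tableau inside the $a\times b$ rectangle has $j$ entries equal to each of $1,\dots,K$.
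Writing these entries in increasing order, row by row, gives such a tableau, because $j\le b$ and $jK\le ab$.

Let $\cZ$ be the space of pairs $(E,\nu)$, where $\nu$ is a measure on $\Omega$ of mass at most one, supported on $\{w_E\ge s/2\}$.
It is compact and metrizable for weak convergence. We also write $c$ for the pullback of $c$ to $\cZ$. For $\eta\geq 0$, let $\cZ_\eta$ be the closed subset on
which some closed ball of radius $\eta$ has mass at least $\theta$. Then $\bigcap_{\eta>0}\cZ_\eta=\cZ_0$.

Associate with $\nu$ the multiset $M(\nu)=\sum_P\lfloor\nu(\{P\})/\theta\rfloor\delta_P$. Partition $\cZ_0$ into sets $Z_1,\dots,Z_K$, according to the
size of $M(\nu)$. The map $M$ is continuous on each $Z_i$. Indeed, if $\nu_l\to\nu$ in $Z_i$, any limit point $M'$ of $M(\nu_l)$ is a multiset of
size $i$ with $\theta M'\le\nu$. Hence $M'\le M(\nu)$, and equality follows by comparing sizes.

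Let $Z_i'$ be the space of points of $Z_i$ together with an ordering $(P_1,\dots,P_i)$ of $M(\nu)$, so that $Z_i=Z_i'/S_i$. Let $Z_i''$ be the space of points
of $Z_i'$ together with a matrix $\bH\in\R^{m\times d}$ such that $\conv(\bH)=P_1$. By (F2) and Lemma~\ref{lem:label}, the pullback
$\CH^*(Z_i)\to\CH^*(Z_i'')$ is injective. On $Z_i''$, the map $v\mapsto\bH v$ modulo $\one$ embeds $E$ into a trivial bundle of rank $m-1$, because
$w_E(P_1)>0$. So $c$ is the $j$-th Pontryagin class of a complementary bundle. This bundle has rank $m-r<2j$, and hence $c=0$ on $Z_i''$ and on $Z_i$.

By (F3), $c^K$ vanishes on an open neighborhood of $\cZ_0$. By compactness, this neighborhood contains $\cZ_{2\eps_0}$ for some $\eps_0>0$ that depends only on $r,d,m,s,R$.
Suppose that $\eps\le\eps_0$ and $\Rep_\eps(\bX_E)>\theta$ for all $E$. By \eqref{eq:ball}, the continuous map $E\mapsto(E,\nu_E)$ takes values in $\cZ_{2\eps_0}$.
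Pulling back along it gives $c^K=0$ on $\Gr_k(\R^d)$, a contradiction. \qed

\subsection{Proof of part $(b)$}

Put $\tau=4\eps/s$. We may assume $3\tau<1$, since otherwise the bound exceeds one. Include $\R^{k-2}\oplus\C^{b+1}$ in $\R^d$, and for a unit
vector $z\in\C^{b+1}$ let $E(z)=\R^{k-2}\oplus\C z$. For a polytope $P$ with $w_{E(z)}(P)>0$, define
\begin{align}
\varphi_P(\omega)=\max_{\bx\in P}\langle e^{{\rm i}\omega}z,\bx\rangle\,,\qquad \varphi^*_P=\max_\omega\varphi_P(\omega)>0\,,
\end{align}
using the real inner product. Let $\pi_{P,z}$ be the probability measure on the circle with density proportional to $(\varphi_P-(1-\tau)\varphi^*_P)_+$,
and let $\pi_z=\int\pi_{P,z}\,\nu_{E(z)}({\rm d}P)$.

The Fourier coefficients $\Phi_l(z)=\int e^{-{\rm i}l\omega}\pi_z({\rm d}\omega)$ are continuous, and satisfy $\Phi_l(e^{{\rm i}\beta}z)=e^{{\rm i}l\beta}\Phi_l(z)$.
So $(\Phi_1,\dots,\Phi_b)$ is a section of $\mathcal O(1)\oplus\dots\oplus\mathcal O(b)$ over $\C{\rm P}^b$. This bundle has top Chern number $b!\ne0$, so
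the section vanishes at some $z$, which we now fix. Every translate of the Fej\'er kernel of degree $b$ then has $\pi_z$-integral at most one.
The kernel is non-negative, and at least $4(b+1)/\pi^2$ on an arc of length $2\pi/(b+1)$. Covering by such arcs, we see that an arc of length $\ell$ has mass at most
\begin{align}
\frac{\pi\ell}{8}+\frac{\pi^2}{4(b+1)}\,.\label{eq:arc}
\end{align}

Let $P$ be acceptable, so that $\varphi_P^*\ge s/2$ and $\eta\le\tau\varphi_P^*$. If $\dH(P,P')\le\eta$, then on the support of $\pi_{P',z}$ we have
$\varphi_P\ge(1-\tau)(\varphi_P^*-\eta)-\eta\ge(1-3\tau)\varphi_P^*$. The vertices of $P$ project to at most $m$ points of $\C z$, of modulus at most $\varphi_P^*$.
The support therefore lies in $m$ arcs that depend only on $P$, each of length $2\arccos(1-3\tau)\le\pi\sqrt{3\tau}$. The $\nu_{E(z)}$-mass of all such $P'$
is at most the $\pi_z$-mass of these arcs. By \eqref{eq:ball} and \eqref{eq:arc},
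\begin{align}
\Rep_\eps(\bX_{E(z)})\le m\Big(\frac{\pi^2}{8}\sqrt{12\eps/s}+\frac{\pi^2}{4(b+1)}\Big)\,.
\end{align}
The claim follows from $b+1\ge(d-r+2)/2$. \qed

\subsection{Proof of part $(c)$}

Consider only the planes $E(z)$ with $z\in\C^2$. They form a two-dimensional sphere, over which the bundle $E$ is non-trivial: its second
Stiefel--Whitney class is that of the Hopf bundle.

Suppose $\Rep_\eps>1/2$ on this sphere. By \eqref{eq:ball} and continuity, there are a finite open cover $\{O_i\}$ and polytopes $P_i$ with $r$ labeled vertices
such that the following holds for $E\in O_i$. The ball of radius $\eta$ around $P_i$ has $\kappa_E$-mass above $1/2$, and the projection $\Delta_i(E)$ of $P_i$
onto $E$ is a simplex of width at least $s/2$. For $E\in O_i\cap O_j$ the two balls intersect, so $\dH(\Delta_i(E),\Delta_j(E))\le2\eta\le s/40$.

Let $M_{ij}(E)$ be the matrix whose rows are the barycentric coordinates of the vertices of $\Delta_i(E)$ with respect to $\Delta_j(E)$. Thus $M_{ij}M_{jl}=M_{il}$.
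By Lemma~\ref{lem:match}, $M_{ij}$ is within $0.3$ of a permutation matrix $\Pi_{ij}$, in the maximum row sum norm. Distinct permutation matrices are at distance $2$.
Hence $\Pi_{ij}$ is locally constant and, since $(1.3^2-1)+0.3<2$, it satisfies $\Pi_{ij}\Pi_{jl}=\Pi_{il}$. These matrices define a covering of the sphere, which must be trivial.
So we can relabel the vertices, in a locally constant way, to make every $\Pi_{ij}$ the identity.

Now average the labeled vertices of the $\Delta_i(E)$ using a partition of unity. On $O_j$, the barycentric matrix of the result with respect to $\Delta_j(E)$ is within $0.3$ of the identity,
and so is invertible. The $k$ edges leaving the first vertex thus trivialize the bundle $E$, a contradiction. \qed

\subsection{Proof of part $(d)$}

Let $K=\lfloor1/\theta_*\rfloor+1$, and consider $m\times d$ matrices whose rows sum to zero. For fixed $E$, those that are not injective on $E$ form an
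algebraic set of codimension $m-r+1$. Since $K(m-r+1)>k(d-k)=\dim\Gr_k(\R^d)$, a generic tuple $\bA_1,\dots,\bA_K$ contains, for every $E$, a matrix that is injective on $E$.
By compactness, for some $c_0>0$ the closed sets $C_i=\{E:\sigma_{\min}(\bA_i|_E)\ge c_0\}$ cover the Grassmannian. For $E\in C_i$, the projections of the rows of
$\bA_i$ onto $E$ span $E$ and sum to zero. By compactness again, their hull contains the ball of $E$ centered at the origin, of some fixed radius $c_1>0$.

The method has $K+1$ branches. Branch $0$ is the map $S$ on $\cN$ from Lemma~\ref{lem:nbhd}. Branch $i\geq1$ applies when the direction space $E$ of $\aff(\bX)$ is in $C_i$.
It returns the projected rows of $\bA_i$, multiplied by $\diam(\bX)/c_1$ and translated by $\bar\bx$. Each branch is continuous on a closed subset of $\cX$, contains
the data, and stays within $(R_0-1)\diam(\bX)$ of them for a suitable $R_0$. We use the first branch that applies, which gives (A1) and (A2).
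A general input is first projected onto its best-fitting affine subspace of dimension $k$. This operation is continuous near $\cX$.

Let $\cC\subset\cX$ be compact. As $\sigma\to0$, both projected replicates converge in probability to $\bX_0$, uniformly over $\cC$. Each branch is uniformly continuous on the part of its domain
in a compact neighborhood of $\cC$. So, outside an event of probability $o(1)$, both outputs are acceptable, and they are within $\eps\diam(\bX_0)$ of each other
whenever they come from the same branch. By Cauchy--Schwarz, the branches coincide with probability at least $1/(K+1)$. This is at least $\theta_*/2$, because $\theta_*\le1/2$. \qed

\section{Proof of Theorem \ref{thm:seed}}\label{app:seed}

We drop the subscript $\bX$, and mark with a prime the quantities that refer to $\bX'$. The function $f_\bX(\bH)$ is $L$-Lipschitz in $\bH$ for $\dM$, and in $\bX$ for $\dH$.
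Each row of $\bH$ is within $f(\bH)$ of $\conv(\bX)$. So the sets $\{u\le t\}$ are compact, and have positive volume $v(t)$ for $t>0$.

\vspace{0.1cm}
\noindent{\bf Part $(b)$.} For any $\bH,\bH'$, we have $\dM(\bH,\bH')\le\diam(\bX)+2\min f+u(\bH)+u(\bH')$. Since $\gamma\le1$, this gives
$g\le\gamma(\diam(\bX)+2\min f)$. In particular $g$ is finite, and the output is almost surely defined. It satisfies $u\le g$, which proves the claim.

\vspace{0.1cm}
\noindent{\bf Part $(a)$.} Let $\delta=6L\,\dH(\bX,\bX')$. Then $|u-u'|\le\delta/3$ and $|g-g'|\le2\delta/3$, so
\begin{align}
\{u\le\vartheta g-\delta\}\subseteq\{u'\le\vartheta g'\}\subseteq\{u\le\vartheta g+\delta\}\,.\label{eq:sandwich}
\end{align}
By \eqref{eq:g}, the two outputs are always within $(3g+\delta)/\gamma$ of each other. If $g\le4\delta$, this is at most $13\delta/\gamma$ and we are done.

Otherwise $g,g'>0$. The outputs coincide if the earliest Poisson point in the largest set of \eqref{eq:sandwich} belongs to the smallest one.
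Given $\vartheta$, that point is uniformly distributed. Using $1-x\le-\log x$ and the monotonicity of $v$, the outputs differ with probability at most
\begin{align}
\frac2g\int_{g/2}^g\log\frac{v(t+\delta)}{v(t-\delta)}\,{\rm d}t\le\frac{4\delta}{g}\log\frac{v(2g)}{v(g/4)}\,.
\end{align}
Let $\bH_*$ minimize $f$. The set $\{u\le g/4\}$ contains the product of the balls of radius $g/(4L)$ around the rows of $\bH_*$. By \eqref{eq:g}, the set
$\{u\le2g\}$ is covered by $r!$ products of balls of radius $3g/\gamma$. So $v(2g)/v(g/4)\le(12rL/\gamma)^{rd}$. Multiplying the probability by
$(3g+\delta)/\gamma\le13g/(4\gamma)$ gives the bound $(13\delta rd/\gamma)\log(12rL/\gamma)$, as claimed.

\vspace{0.1cm}
\noindent{\bf Part $(c)$.} It suffices to show that, for $\bX=\bX_0$ and all $\bH$,
\begin{align}
f(\bH)-f(\bH_0)\ge\gamma\,\dM(\bH,\bH_0)\,.\label{eq:sharp}
\end{align}
Indeed, $\bH_0$ is then the only minimizer up to order, and $g=0$ by the triangle inequality.

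Place the origin at the center of a ball of radius $\mu$ in $\conv(\bX_0)$, and let $E=\aff(\bX_0)$. Then $\conv(\bH_0)$ lies in the unit ball,
$\mu\le1/2$, $\gamma\le1/6$ and $f(\bH_0)\le\sqrt r$. Put $T=\max_\ell\|\bh_\ell\|_2$ and $\zeta=\max_i\dist(\bx_{0,i},\conv(\bH))$, and note that $\dM(\bH,\bH_0)\le T+1$.
If $T\ge4\sqrt r$, the left side of \eqref{eq:sharp} is at least $T-1-\sqrt r\ge(T+1)/2$. If $T<4\sqrt r$ and $\zeta\ge\mu/2$, it is at least $10r-\sqrt r\ge T+1$.
So assume $T<4\sqrt r$ and $\zeta<\mu/2$.

Let $P$ be the projection of $\conv(\bH)$ onto $E$. Every point of $\conv(\bX_0)$ is within $\zeta$ of $P$. Comparing support functions, $P$ contains the ball of
radius $\mu-\zeta$ in $E$, and hence $\conv(\bX_0)\subseteq\frac{\mu}{\mu-\zeta}P$. Let $\tbH$ consist of the projected rows of $\bH$, multiplied by $\mu/(\mu-\zeta)$.

Since $P$ has dimension $k$, the space $\aff(\bH)$ is the graph of an affine map $v\mapsto Av+c$ from $E$ to $E^\perp$. For $\|v\|_2\le\mu$, this graph passes within $\zeta$ of $v$, so
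$\|Av+c\|_2\le\zeta(1+\|A\|)$. Using $\pm v$ and $v=0$, we obtain $\|A\|\le2\zeta/\mu$ and $\|c\|_2\le2\zeta\le\zeta/\mu$. Therefore
\begin{align}
\dM(\bH,\tbH)\le(4T+1)\zeta/\mu\le17\sqrt r\,\zeta/\mu\,.\label{eq:repair}
\end{align}

Next, $\dM(\tbH,\bH_0)\le3\dH(\tbH,\bH_0)/\mu$. This follows from Lemma~\ref{lem:match} with $w=2\mu$ if $\dH(\tbH,\bH_0)<\mu/2$, and from
$\dM(\tbH,\bH_0)\le1+\dH(\tbH,\bH_0)$ otherwise. We apply \eqref{eq:unique} to $\tbH$, noting that the term in braces is at least $\dH(\tbH,\bH_0)$. Together with \eqref{eq:repair}, this gives
\begin{align}
\cD(\bH;\bX_0)^{1/2}\ge f(\bH_0)+\gamma\,\dM(\tbH,\bH_0)-\frac{17r\zeta}{\mu}\ge f(\bH_0)+\gamma\,\dM(\bH,\bH_0)-\frac{20r\zeta}{\mu}\,.
\end{align}
Adding $\Lambda\zeta\ge20r\zeta/\mu$ proves \eqref{eq:sharp}. \qed

\end{document}
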